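# Flow-Sensitive Differentially Private Release of Synthetic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time $\epsilon$-differentially private mechanism that turns a weighted graph on $n$ vertices into a synthetic graph preserving the weight between every two disjoint vertex sets $S,T$ up to an error of $O\big(\sqrt{\lambda(S,T)\,n/\epsilon}\,\log^2 n\big)$. Here $\lambda(S,T)$ is the maximum flow between $S$ and $T$ along paths of polylogarithmic length. The bound of Eliáš, Kapralov, Kulkarni and Lee has the total edge weight in place of $\lambda(S,T)$ and needs approximate privacy. Recent relative-error mechanisms replace the total weight by the weight of all edges leaving $S$ or $T$. This can be $\Theta(n^2)$ when the flow is $O(n)$, and our bound is then smaller by a factor $\tilde\Omega(\sqrt n)$. We also localize the factor $n$, and prove a lower bound that matches up to the factor $\log^2 n$.

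## 1 Introduction

Suppose that the vertices of a graph are the users of a messaging service, and that edge weights record how much they talk. An analyst wants to know how strongly the students of one city are tied to the employers of another. Both groups have many ties at home, and few ties run between the cities. The service would like to publish one synthetic graph that answers all such questions while satisfying differential privacy [7]. This is useful only if the traffic inside the cities does not drown out the traffic between them. Writing $w_G(S,T)$ for the weight between $S$ and $T$, we ask:

*Can one efficiently and privately release a graph $H$ in which the error in $w_H(S,T)$ is small whenever $S$ and $T$ are weakly connected in $G$?*

Eliáš, Kapralov, Kulkarni and Lee [10] gave an $(\epsilon,\delta)$-private mechanism whose expected maximum error over all pairs $S,T$, the *cut distance*, is $O(\sqrt{mn/\epsilon}\,\log^2(n/\delta))$. Here $m$ is the total edge weight. Later work concentrated on ordinary cuts $\partial(S)=w_G(S,V\setminus S)$. It culminated in the optimal error $\gamma\,\partial(S)+O(n\log n/(\gamma\epsilon))$ of Liu and Meng [17], for a prescribed $\gamma$ and inverse-polynomial $\delta$. For disjoint sets, $2w_G(S,T)=\partial(S)+\partial(T)-\partial(S\cup T)$. So even if $\gamma$ is tuned to the pair, the resulting bound is of order
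$$\sqrt{(\partial(S)+\partial(T))\,n\log n/\epsilon},$$
which still charges for the traffic inside the cities.

Let $\lambda^\ell_G(S,T)$ be the maximum flow from $S$ to $T$ along paths of at most $\ell$ edges, with the weights as capacities. Then
$$w_G(S,T)=\lambda_G^1(S,T)\le\lambda_G^\ell(S,T)\le\lambda_G^\infty(S,T)\le\min\{\partial(S),\partial(T)\}\le m .$$
We show that this flow can take the place of $m$.

**Theorem 1.1.** *Let $0<\epsilon\le1$. There is an $(\epsilon,0)$-differentially private mechanism, running in time $\mathrm{poly}(n,\log\frac1\epsilon)$, that maps any nonnegatively weighted graph $G$ to a nonnegatively weighted graph $H$ and vertex weights $\kappa\ge0$ with $\kappa(V)=n$, such that the following holds. With probability at least $1-n^{-3}$, all disjoint $S,T\subseteq V$ satisfy*
$$|w_G(S,T)-w_H(S,T)|\le O\Big(\sqrt{\tfrac{\lambda^\ell_G(S,T)\,\kappa(S\cup T)}{\epsilon}}\,\log^2 n\Big),\qquad\text{where }\ell=O(\log^{5/2}n).$$

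One may always use $\kappa(S\cup T)\le n$. Moreover, for any $\eta>0$, at most $\eta n$ vertices have $\kappa>1/\eta$. Sets that avoid these publicly known vertices have $\kappa(S\cup T)\le(|S|+|T|)/\eta$.

**Corollary 1.2.** *On the same event, $G$ and $H$ have cut distance $O(\sqrt{mn/\epsilon}\,\log^2n)$. Also, for all $\gamma>0$ at once, every ordinary cut has error at most $\gamma\,\partial(S)+O(n\log^4n/(\gamma\epsilon))$.*

*Proof.* If $R$ is a uniformly random vertex set, then $w(S,T)=4\,\mathbb E\,w(S\cap R,T\setminus R)$. This reduces overlapping pairs to disjoint ones. The second claim follows from $\lambda_G^\ell(S,V\setminus S)=\partial(S)$ and the AM–GM inequality. □

The earlier guarantees do not imply Theorem 1.1, even in combination. Let $\epsilon=1$. Take two unit-weight cliques $P,Q$ of size $n/2$, and halves $S\subset P$, $T\subset Q$. Form $G$ by putting weight $n^{-1/2}$ on each pair in $S\times T$. Form $G'$ by putting it on $(P\setminus S)\times(Q\setminus T)$ instead.

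The cut distance of $G$ and $G'$ is $O(\sqrt{mn})$. A cut that is $t$ vertex moves away from splitting neither clique has value $\partial\ge tn/4$. Its values in $G$ and $G'$ differ by at most $t\sqrt n/4\le\sqrt{n\partial}\le\gamma\partial+n/\gamma$, for every $\gamma$. So $G'$ meets the guarantees of both [10] and [17] for the input $G$. Yet it reports $0$ for $w_G(S,T)=n^{3/2}/16$, a value that Theorem 1.1 determines up to $\tilde O(n^{5/4})$.

The dependence on both the flow and $\kappa$ is nearly optimal, even for inefficient mechanisms with approximate privacy.

**Theorem 1.3.** *Let $0<\epsilon\le1$ and $\delta\le\epsilon/12$. Let $r,s$ be integers with $2\le2r\le s\le n/2$, and put $\Lambda=rs/\epsilon$. For every $(\epsilon,\delta)$-private mechanism that outputs a graph $H$ and weights $\kappa\ge0$ with $\kappa(V)=n$, there is an input $G$ on which, with probability at least $1/9$, some disjoint $S,T$ satisfy*
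$$\lambda^\infty_G(S,T)\le\Lambda,\qquad\kappa(S\cup T)\le76s,\qquad|w_G(S,T)-w_H(S,T)|\ge\tfrac1{640}\sqrt{\Lambda s/\epsilon}.$$

### 1.1 Putting the results in context

One line of work studies additive error. Gupta, Roth and Ullman [13] and Blocki et al. [4] obtained $\tilde O(n^{3/2}/\epsilon)$, which [10] improved for graphs of small total weight. Liu, Upadhyay and Zou [18] obtained $\tilde O(\sqrt{|E|n}/\epsilon)$ for weighted graphs with $|E|$ edges.

A second line allows relative error on ordinary cuts, under approximate privacy. For constant $\gamma$ and $\epsilon$, the additive term was reduced to

- $n^{5/4+o(1)}$ by Aamand et al. [1], using private expander decomposition;
- $n^{13/12+o(1)}$ for unweighted graphs by Fan et al. [11], using a recursive decomposition driven by degree-sensitive spectral estimates;
- $O(n\log^7n)$ by Eliáš et al. [9];
- $\Theta(n\log n)$ by Liu and Meng [17].

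On ordinary cuts, Corollary 1.2 has three more logarithmic factors than [17], although it has pure privacy and needs no choice of $\gamma$. Our polynomial gain is for general pairs $(S,T)$, which are the subject of the main theorem of [10].

Several ingredients come from earlier work. The recursive decomposition follows [1, 11]. Private multiplicative weights is due to Hardt and Rothblum [14], and driving it with one random vector per step is the method of [10]. The treatment of heavy edges, and the use of disjoint layers to share a privacy budget, are as in [17].

Our conversion to pure privacy adapts the sparse Laplace smoothing of Zou [23], who used it to attain the query-release rate of Fitzsimons [12] in time polynomial in the number of queries. Chen, Sridharan and Steurer [6] approach pure privacy for semidefinite programs differently, through sketching. The random diagonal in Section 4.1 resembles the random potential of Sabot, Tarrès and Zeng [22], though we use none of their results.

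## 2 Our techniques

We ignore logarithms here and take $\epsilon=1$. Suppose that $G$ is a disjoint union of $k$-regular expanders $P$, each released with spectral error $\sqrt k$. The error on $(S,T)$ is at most $\sum_P\sqrt{k\,|S\cap P|\,|T\cap P|}$. Inside $P$, one can route $k\min\{|S\cap P|,|T\cap P|\}$ units from $S$ to $T$ along short paths. So the smaller set in each expander is paid for by the flow and the larger one by its size. Cauchy–Schwarz gives the bound $\sqrt{\lambda^\ell(S,T)(|S|+|T|)}$.

A general graph splits into logarithmically many such layers, with degrees recorded by $\kappa$. Two things are needed to do this privately.

The first is a spectral estimate under pure privacy. The mechanism of [10] samples from the optimizer of a regularized semidefinite program, and controls the privacy loss only on typical samples. We instead draw a *random dual solution*, a vector $y$ with $\mathrm{diag}(y)\succ M$, where $M$ is the scaled error matrix. We keep $y$ secret and release $z=(\mathrm{diag}(y)-M)^{-1}g$ for a noise vector $g$. Integration by parts in $y$ shows that, for *every* outcome $z$, the influence of an edge $uv$ on the log-likelihood is controlled by $|z_u|+|z_v|$. It also shows that $z$ gives a good update direction at each vertex separately.

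The second is that the parts must be expanders in the private graph itself, since Theorem 1.1 has no additive term to absorb a misplaced vertex. A spectral estimate of the adjacency matrix does not give the degree of each vertex inside its part. We track these degrees with private counters as the partition is refined.

## 3 Preliminaries

Let $V=[n]$, with $n$ larger than an absolute constant, and let $L=\ln n$. The letter $C$ denotes an absolute constant that may change from line to line, while $C_0,C_1,\dots$ are fixed. For $\mu\in\mathbb R^V$, put $\mu(S)=\sum_{u\in S}\mu(u)$. As in [9], running time is measured in the real RAM model, with elementary functions and standard scalar random variables.

### 3.1 Matrices and norms

We identify a graph with its adjacency matrix, which is symmetric and nonnegative with zero diagonal. For a symmetric matrix $Y$, put $Y(S,T)=\mathbf 1_S^\top Y\mathbf 1_T$, $d_Y(u)=\sum_vY_{uv}$ and $\|Y\|_1=\sum_{u<v}|Y_{uv}|$. The principal submatrix on $P$ is $Y[P]$.

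A *$k$-weighting* is a vector $\mu$ with $k\le\mu(u)\le3nk$ for all $u$. Let $\|Y\|_\mu$ be the least $\rho$ with $\pm Y\preceq\rho\,\mathrm{diag}(\mu)$. This norm does not grow on passing to a principal submatrix, and
$$|Y(S,T)|\le\|Y\|_\mu\sqrt{\mu(S)\mu(T)}.\tag{1}$$

### 3.2 Differential privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(A)\in E]\le e^\epsilon\Pr[\mathcal M(A')\in E]+\delta$ for all events $E$ whenever $\|A-A'\|_1\le1$. We call it *$\epsilon$-Lipschitz* if
$$\Pr[\mathcal M(A)\in E]\le e^{\epsilon\|A-A'\|_1}\Pr[\mathcal M(A')\in E]\quad\text{for all }A,A',E.$$
For example, adding independent $\mathrm{Lap}(1/\epsilon)$ noise to the coordinates of an $\ell_1$-contraction is $\epsilon$-Lipschitz [7].

Multiplying conditional likelihood ratios gives the following composition rule. Suppose that, given the earlier outputs, stage $i$ is $\epsilon_i$-Lipschitz and reads only a set $E_i$ of pairs determined by those outputs. If $\sum_{i:\,e\in E_i}\epsilon_i\le\epsilon$ for every pair $e$ and every history, then the whole sequence is $\epsilon$-Lipschitz.

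### 3.3 Sparse cuts and short flows

Fix a $k$-weighting $\mu$. In a graph $A$ on $P\subseteq V$, the *sparsity* of a cut $\emptyset\ne U\subsetneq P$ is $A(U,P\setminus U)/\min\{\mu(U),\mu(P\setminus U)\}$.

**Theorem 3.1** (Arora, Rao and Vazirani [2])**.** *For some $\alpha=\Theta(\sqrt L)$, a polynomial-time algorithm finds, with probability at least $1-2^{-n}$, a cut whose sparsity is at most $\alpha$ times the minimum.*

The version with vertex weights follows from the uniform one by replacing $u$ with $\lceil\mu(u)/k\rceil$ copies joined by very heavy edges. We fix
$$\phi=\frac1{36\,\alpha\log_2(3n^2)}=\Theta(L^{-3/2}),$$
and call $A$ a *$\mu$-expander* if all its cuts have sparsity at least $\phi$. The next lemma is a standard ball-growing argument; compare [16].

**Lemma 3.2.** *There is $\ell=O(L/\phi)$ such that every $\mu$-expander $A$ on $P$ with $d_A\le\mu$ satisfies $\lambda_A^\ell(S,T)\ge\frac\phi4\min\{\mu(S),\mu(T)\}$ for all disjoint $S,T\subseteq P$.*

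*Proof.* Augment along shortest residual paths until the flow has value exactly $f=\frac\phi2\min\{\mu(S),\mu(T)\}$. Until then, the residual capacity leaving any $U$ with $S\subseteq U\subseteq P\setminus T$ is at least
$$A(U,P\setminus U)-f\ge\tfrac\phi2\min\{\mu(U),\mu(P\setminus U)\}.$$
The residual capacity into a vertex $u$, or out of it, is at most $2\mu(u)$. So while a residual ball around $S$ avoids $T$ and has measure at most $\mu(P)/2$, one more step multiplies its measure by at least $1+\phi/4$. The same holds for backward balls around $T$.

Since $\mu(P)\le3n^2k$, the balls meet within $O(L/\phi)$ steps. Choose $\ell$ so that every augmenting path has at most $\ell/2$ edges. The final flow has total edge load at most $f\ell/2$. In a path decomposition, at least half of it therefore travels on paths of at most $\ell$ edges. □

### 3.4 Log-concave sampling

**Theorem 3.3** (Lovász and Vempala [19, 20])**.** *Let $\pi$ be a log-concave density on $\mathbb R^n$, given up to scaling by an evaluation oracle, whose covariance lies between $I/b$ and $bI$. Given a starting point drawn from a density bounded by $e^b\pi$, one can sample within total variation distance $\beta$ of $\pi$ in time $\mathrm{poly}(n,b,\log\frac1\beta)$.*

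## 4 Algorithm

The mechanism uses two subroutines. Their parameters $\mu,k,\epsilon$ are public, and $\mu$ is a $k$-weighting. We assume exact sampling until Section 4.6.

**Proposition 4.1.** *Let $\epsilon k\ge L$. There is an $O(\epsilon)$-Lipschitz mechanism $\mathrm{Spectral}(A,\mu,k,\epsilon)$ that outputs a graph $B$ with $d_B\le4\mu$. If $d_A\le\mu$, then with probability at least $1-n^{-5}$,*
$$\|A-B\|_\mu\le C\sqrt{L/(\epsilon k)}.$$

**Proposition 4.2.** *Let $\epsilon k\ge C_0L^4$ for a large enough constant $C_0$. There is an $O(\epsilon)$-Lipschitz mechanism $\mathrm{Decompose}(A,\mu,k,\epsilon)$ that outputs a partition $\mathcal P$ of $V$. If $d_A\le\mu$, then with probability at least $1-3n^{-5}$, each $A[P]$ with $P\in\mathcal P$ is a $\mu$-expander, and the edges between parts weigh at most $\mu(V)/12$.*

Put $J=\lceil2\log_2n\rceil$, $k_j=2^jC_0L^4/\epsilon$ and $\epsilon_j=2^{-j}\epsilon$.

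**Algorithm 1: Flow-sensitive release of a graph $A$**

1. For each pair $e$, release $H^*_e=\big((A_e-n/\epsilon)_++\mathrm{Lap}(1/\epsilon)-7L/\epsilon\big)_+$. Let $A_J=\min\{A,n/\epsilon\}$ entrywise.
2. For $j=J,J-1,\dots,0$:
   - Release $\mu_j(u)=d_{A_j}(u)+\frac32k_j+\mathrm{Lap}(1/\epsilon_j)$ for each $u$, clamped to $[k_j,3nk_j]$. If $j=0$, go to step 3.
   - Release $\mathcal P_j=\mathrm{Decompose}(A_j,\mu_j,k_j,\epsilon_j)$. Let $I_j$ consist of the edges of $A_j$ inside parts, and put $A_{j-1}=A_j-I_j$.
   - Release $\mathrm{Spectral}(I_j,\mu_j,k_j,\epsilon)$, and obtain $H_j$ from it by deleting all edges between parts of $\mathcal P_j$.
3. Let $H'$ be $\sum_{j\ge1}H_j$, rounded down to multiples of $1/(\epsilon n^2)$. Let
$$\nu(u)=\Big\lceil\frac{\mu_0(u)}{k_0}+\frac1J\sum_{j\ge1}\frac{\mu_j(u)}{k_j}\Big\rceil.$$
4. Output $H=H^*+H'$ and $\kappa=n\nu/\nu(V)$.

Sections 4.1–4.3 construct the subroutines. Sections 4.4–4.6 prove Theorem 1.1.

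### 4.1 Properties of the sampler

For a symmetric matrix $K$, let $F(K)=\prod_i(1-X_{ii})^4$ if $K\succ0$ and $X=K^{-1}$ has all diagonal entries below $1$. Otherwise let $F(K)=0$. Where $F>0$ we have $\mathrm{tr}\,X<n$, so $K\succ I/n$. Hence $F$ is three times continuously differentiable. It is log-concave, because each $X_{ii}$ is convex in $K$.

Let $M$ be symmetric with zero diagonal. Define a distribution $\mathcal D_M$ on $\mathbb R^n$, with density $p_M$, as follows.

1. Draw $y\in\mathbb R^n$ with density proportional to $e^{-\sum_iy_i}F(K)$, where $K=\mathrm{diag}(y)-M$.
2. Draw $g_1,\dots,g_n$ independently with density $1/(\pi\cosh x)$, and return $z=K^{-1}g$.

Each $g_i$ has mean $0$, variance $\pi^2/4$, and moment generating function $\sec(\pi t/2)$ for $|t|<1$.

**Lemma 4.3.** *For every such $M$ and all $u\ne v$:*

1. *$\mathbb E\,e^{|z_u|/2}\le4$.*
2. *The vector $\bar y=\mathbb Ey\ge0$ satisfies $M\preceq\mathrm{diag}(\bar y)$ and $\mathbb E[z_u(Mz)_u]\ge\bar y_u/5-3$.*
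3. *Fix any $z\in\mathbb R^n$. Put $r=2+|z_u|+|z_v|$, $\Delta=e_ue_v^\top+e_ve_u^\top$ and $\psi(t)=\ln p_{M+t\Delta}(z)$. Then $|\psi'|\le6r$ and $\psi''\ge-13r^2$.*

*Proof.* Write $\partial_i=\partial/\partial y_i$. Where $F>0$ we have $y>0$, $|X_{ij}|<1$ and $\partial_iX_{jl}=-X_{ij}X_{il}$. Define
$$\omega_i=\frac4{1-X_{ii}},\qquad\Gamma_u=\partial_u\ln F=\sum_i\omega_iX_{iu}^2,\qquad W_u=\sum_iX_{iu}^2\le\frac{\Gamma_u}4.$$
For the test functions $Q$ used below, integration by parts gives
$$\mathbb E[\partial_iQ+Q(\Gamma_i-1)]=0.\tag{2}$$
No boundary terms arise. Indeed, $F$ vanishes to fourth order at $X_{ii}=1$, while our expressions have poles of order at most two there and otherwise grow at most polynomially in $y$. This also justifies differentiating under the integral sign. Taking $Q=1$ gives $\mathbb E\Gamma_u=1$.

*Part 1.* We have $\partial_uW_u=-2X_{uu}W_u\ge-2W_u$. So (2) with $i=u$ and $Q=e^{W_u}$ gives $\mathbb E[e^{W_u}(2W_u-1)]\le0$. Since $e^w(2w-1)\ge e^w-2$, we get $\mathbb Ee^{W_u}\le2$. As $\sec x\le e^{x^2}$ for $|x|\le\pi/4$,
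$$\mathbb E[e^{\pm z_u/2}\mid y]=\prod_i\sec(\pi X_{iu}/4)\le e^{W_u}.$$
Adding the two signs proves the claim.

*Part 2.* Averaging $K\succ0$ gives the matrix inequality. For $Q=y_uX_{iu}^2$ we have $\partial_iQ\ge-2Q$, so (2) gives $\mathbb E[Q\Gamma_i]\le3\,\mathbb EQ$. Also $\Gamma_i\ge\omega_iX_{ii}^2\ge\omega_i-8$. Hence $\mathbb E[Q\omega_i]\le11\,\mathbb EQ$. Summing over $i$, and applying (2) once more with $Q=y_u$, we obtain
$$\bar y_u-1=\mathbb E[y_u\Gamma_u]\le11\,\mathbb E[y_uW_u].$$
Finally, $\mathbb E[zz^\top\mid y]=\frac{\pi^2}4X^2$ and $(MX^2)_{uu}=y_uW_u-X_{uu}$. Thus
$$\mathbb E[z_u(Mz)_u]\ge\tfrac{\pi^2}{44}(\bar y_u-12)\ge\bar y_u/5-3.$$

*Part 3.* Up to a constant factor, $p_{M+t\Delta}(z)=\int e^\Psi dy\,/\,\mathcal N$, where $K=\mathrm{diag}(y)-M-t\Delta$,
$$\Psi=-\sum_iy_i+\ln F+\ln\det K-\sum_i\ln\cosh(Kz)_i,\qquad\mathcal N=\int e^{-\sum_iy_i}F\,dy.$$
Let $\mathbb E_z$ denote expectation over $y$ with density proportional to $e^\Psi$. We have $\partial_u\Psi\ge\Gamma_u-1-|z_u|$ and
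$$\partial_u\Gamma_u=-\tfrac14\sum_i\omega_i^2X_{iu}^4-2X_{uu}\Gamma_u\ge-\tfrac14\Gamma_u^2-2\Gamma_u.\tag{3}$$
The identity $\mathbb E_z[\partial_u\Gamma_u+\Gamma_u\partial_u\Psi]=0$ now gives $\frac34\mathbb E_z\Gamma_u^2\le(3+|z_u|)\,\mathbb E_z\Gamma_u$. Therefore
$$(\mathbb E_z\Gamma_u^2)^{1/2}\le4(1+|z_u|).\tag{4}$$

Use primes for derivatives in $t$. From $X'=X\Delta X$ we get $X_{ii}'=2X_{iu}X_{iv}$ and $X_{ii}''\le4(X_{iu}^2+X_{iv}^2)$. Consequently,
$$|(\ln F)'|\le\Gamma_u+\Gamma_v,\qquad(\ln F)''\ge-4(\Gamma_u+\Gamma_v)-\Gamma_u\Gamma_v.$$
The term $\ln\det K$ has first derivative $-2X_{uv}$ and second derivative at least $-4$. The last term of $\Psi$ has first derivative at most $|z_u|+|z_v|$ in absolute value, and second derivative at least $-z_u^2-z_v^2$. With (4) and $r\ge2$, this gives
$$\mathbb E_z|\Psi'|\le5r,\qquad\mathbb E_z\Psi''\ge-16r-4r^2-r^2\ge-13r^2.$$
Now $\psi'=\mathbb E_z\Psi'-(\ln\mathcal N)'$ and $\psi''=\mathbb E_z\Psi''+\mathrm{Var}_z\Psi'-(\ln\mathcal N)''$. Here $|(\ln\mathcal N)'|\le\mathbb E[\Gamma_u+\Gamma_v]=2\le r$. Also $(\ln\mathcal N)''\le0$, since marginals of log-concave functions are log-concave [21]. □

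### 4.2 Spectral release

Put $R=\sqrt{\epsilon k/L}\ge1$, $\theta=R/k$, $N=\lceil R^2L\rceil$ and $\chi(x)=\min\{x,x^2\}$.

**Algorithm 2: $\mathrm{Spectral}(A,\mu,k,\epsilon)$**

1. Form $\hat A$ from $A$ by adding $\mathrm{Lap}(1/\epsilon)$ noise to each pair independently with probability $\eta=n^{-8}$. Set $B_{uv}=k/n$ for $u\ne v$.
2. For $t=1,\dots,N$:
   - Record $B_t=B$. Independently draw $z_t^+\sim\mathcal D_{\theta(\hat A-B_t)}$ and $z_t^-\sim\mathcal D_{-\theta(\hat A-B_t)}$.
   - Let $c_{uv}$ be $z^+_{t,u}z^+_{t,v}-z^-_{t,u}z^-_{t,v}$, clipped to $[-R/2,R/2]$. Multiply each $B_{uv}$ by $1+c_{uv}/R$.
   - While some $u$ has $d_B(u)>4\mu(u)$, halve all weights at $u$.
3. If $\sum_{t,\pm}\chi\big((1+|z^\pm_{t,u}|)/R\big)\le C_1L$ for every $u$, *accept* and output $\frac1N\sum_tB_t$. Otherwise restart from step 1.

Each vertex is halved at most once per round, and $d_{B_t}\le4\mu$ always holds.

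**Lemma 4.4.** *For a large enough $C_1$, each attempt is accepted with probability at least $1/2$, on every input.*

*Proof.* Let $x=1+|z^\pm_{t,u}|$. Conditionally on $\hat A$ and the earlier samples, Lemma 4.3(1) gives
$$\mathbb Ee^{\chi(x/R)/4}\le1+\frac{\mathbb E[x^2e^{x/4}]}{4R^2}\le1+\frac C{R^2}.$$
So the sum $\Sigma_u$ in step 3 has $\mathbb Ee^{\Sigma_u/4}\le e^{CL}$. Apply Markov's inequality and a union bound over $u$. □

**Lemma 4.5.** *If $d_A\le\mu$, the output $\bar B$ has $\|A-\bar B\|_\mu\le C/R$ with probability at least $1-n^{-5}$.*

*Proof.* Consider one attempt, without conditioning on acceptance. We may assume $\hat A=A$, which fails with probability at most $n^{-6}$. Let $\mathbb E_t$ be expectation given the rounds before $t$. Let $a_t\ge0$ be the sum of the two vectors $\bar y$ that Lemma 4.3(2) provides in round $t$. Then
$$\pm\theta(A-B_t)\preceq\mathrm{diag}(a_t).\tag{5}$$
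For each vertex $u$, define
$$\Phi_u=\sum_{v\ne u}\Big(A_{uv}\ln\frac{A_{uv}}{B_{uv}}-A_{uv}+B_{uv}\Big)\ge0,\qquad\xi_{t,u}=\sum_v(A-B_t)_{uv}c_{uv}-\frac1R\sum_vA_{uv}c_{uv}^2.$$

Initially $\Phi_u\le CL\mu(u)$, because $A_{uv}/B_{uv}\le3n^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the multiplicative update changes $\Phi_u$ by at most $-\xi_{t,u}/R$. Halving at $u$ changes it by at most $(\ln2-2)\mu(u)$. Halving at $v\ne u$ changes it by at most $A_{uv}\ln2$. Let $b_u$ count the halvings at $u$, and let $b^*=\max_ub_u$. Then
$$\frac1R\sum_t\xi_{t,u}+1.3\,b_u\mu(u)\le(CL+0.7\,b^*)\mu(u).\tag{6}$$

By Lemma 4.3(1), the unclipped value of $c_{uv}$ has second moment $O(1)$. Clipping therefore moves its mean by $O(1/R)$. Lemma 4.3(2), the degree bounds and $1/\theta\le\mu(u)/R$ give
$$\mathbb E_t\xi_{t,u}\ge\frac{a_t(u)}{5\theta}-\frac{C\mu(u)}R,\qquad\mathbb E_t\xi_{t,u}^2\le C\mu(u)^2,\qquad|\xi_{t,u}|\le3R\mu(u).$$
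Thus $x_t=(\mathbb E_t\xi_{t,u}-\xi_{t,u})/(6R\mu(u))$ lies in $[-1,1]$ and satisfies $\mathbb E_te^{x_t}\le1+C/R^2$. By Markov's inequality, $\sum_tx_t\le CL$ for all $u$, except with probability $n^{-6}$. Substituting in (6),
$$\frac1{5\theta R}\sum_ta_t(u)+1.3\,b_u\mu(u)\le(CL+0.7\,b^*)\mu(u).$$

At a vertex with $b_u=b^*$, this gives $b^*\le CL$. Hence every vertex has $\frac1{\theta N}\sum_ta_t(u)\le C\mu(u)/R$, and averaging (5) proves the bound. Conditioning on acceptance at most doubles the failure probability $2n^{-6}$. □

**Lemma 4.6.** *Algorithm 2 is $O(\epsilon)$-Lipschitz.*

*Proof.* Fix a transcript $\mathbf z=(z_t^\pm)$ that passes step 3. It determines all the $B_t$. Fix a pair $e=uv$ and all entries of $\hat A$ other than $\hat A_e$. Let $p(a)$ be the density of $\mathbf z$ when $\hat A_e=a$. Put $h=L/\epsilon$, so that $\theta h=1/R$.

The function $\ln p$ is a sum of $2N$ terms covered by Lemma 4.3(3). Within distance $h$ of $a$, a term with parameter $r$ falls below its tangent at $a$ by at most
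$$\min\{12r/R,\ 7r^2/R^2\}\le12\chi(r/R).$$
Since $\chi(x+x')\le4\chi(x)+4\chi(x')$, the tests in step 3 for $u$ and $v$ give
$$\ln p(a+s)\ge\ln p(a)+s(\ln p)'(a)-C_2L\qquad(|s|\le h),\tag{7}$$
where $C_2=96C_1$.

Let $p^*(a)=\mathbb E\,p(a+\mathrm{Lap}(1/\epsilon))$. It is finite for almost every $\mathbf z$ and satisfies $|(p^*)'|\le\epsilon p^*$. When $A_e=a$, the density of $\mathbf z$ is $q(a)=(1-\eta)p(a)+\eta p^*(a)$. Put $x=h|(\ln p)'(a)|$.

If $x\le4(C_2+9)L$, then $|p'(a)|\le C\epsilon\,p(a)$. Otherwise, apply (7) to the shifts with $h/2\le|s|\le h$ in the direction in which $p$ increases. This gives
$$\eta\,p^*(a)\ge\tfrac L4e^{x/2-(C_2+9)L}p(a)\ge\tfrac14e^{x/4}p(a)\ge\tfrac x{16}p(a).$$
So $|p'(a)|=\epsilon x\,p(a)/L\le16\epsilon\eta\,p^*(a)$. In both cases $|q'|\le C\epsilon q$, and hence $q(a)\le e^{C\epsilon|a-a'|}q(a')$.

Average over the noise on the other pairs, and change the input one pair at a time. The density of an accepted transcript changes by a factor of at most $e^{C\epsilon\|A-A'\|_1}$. So does the probability of acceptance. The output is a function of the transcript conditioned on acceptance, and this conditioning at most doubles the exponent. □

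Lemmas 4.5 and 4.6 prove Proposition 4.1.

### 4.3 Expander decomposition

*Proof of Proposition 4.2.* Release $B=\mathrm{Spectral}(A,\mu,k,\epsilon)$. For large $C_0$, we have $\|A-B\|_\mu\le\phi/10$ except with probability $n^{-5}$. Starting from $\{V\}$, we split one part at a time along a sparse cut, as in [15]. There are at most $n-1$ splits.

*Tracking degrees.* Let $D_0=d_A$, and let $D_i$ be minus the degree vector of the edges cut by the $i$th split. After that split, $D_0+\dots+D_i$ lists the degree of each vertex inside its part. We estimate these sums by the binary-tree method [5, 8]. Whenever a dyadic interval of indices is complete, we release its sum with $\mathrm{Lap}(L/\epsilon)$ noise in each coordinate.

A pair contributes to $D_0$ and to at most one other $D_i$, which is determined by the public splits. It therefore affects $O(L)$ released numbers, and these releases are together $O(\epsilon)$-Lipschitz. Everything else below is post-processing.

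The error of an estimate $\hat d(u)$ is a sum of $O(L)$ independent Laplace variables $\zeta$, each with $\mathbb Ee^{\pm\epsilon\zeta/(2L)}=4/3$. So, except with probability $n^{-5}$, all errors at all times are at most $CL^2/\epsilon\le\phi k/10$.

*Splitting.* For a part $P$ with at least two vertices, find a graph $B_P$ on $P$, with entries in $[0,3nk]$, that minimizes the convex function
$$\max\Big\{\|B_P-B[P]\|_\mu,\ \max_{u\in P}\frac{|d_{B_P}(u)-\hat d(u)|}k\Big\}$$
to within $\phi/10$. The ellipsoid method does this in polynomial time. Apply Theorem 3.1 to $B_P$. If the returned cut has sparsity at most $2\alpha\phi$ in $B_P$, split $P$ along it and update $\hat d$. Stop when a pass over all parts makes no split.

*Correctness.* Assume that the estimates above hold and that all calls to Theorem 3.1 succeed. The candidate $A[P]$ has objective value at most $\phi/10$. Hence $\|B_P-A[P]\|_\mu\le0.3\phi$, and the degrees of these two graphs differ by at most $0.3\phi k$.

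In any graph $Y$ on $P$ we have $Y(U,P\setminus U)=d_Y(U)-Y(U,U)$. Apply this to the side $U$ of smaller measure and use (1). It follows that the sparsities of any cut in $B_P$ and in $A[P]$ differ by at most $\phi$.

At termination, every cut of $B_P$ has sparsity above $2\phi$, so $A[P]$ is a $\mu$-expander. Every cut used for a split has sparsity at most $3\alpha\phi$ in $A[P]$. Charge its weight to its side of smaller measure, in proportion to $\mu$. A vertex is on that side at most $\log_2(3n^2)$ times. The total weight cut is therefore at most $3\alpha\phi\,\mu(V)\log_2(3n^2)=\mu(V)/12$. □

### 4.4 Precision analysis

**Lemma 4.7.** *With probability at least $1-n^{-4}$, the output of Algorithm 1 satisfies the bound of Theorem 1.1.*

*Proof.* Except with probability $O(Jn^{-5})$, the following all hold. The noise in step 1 is at most $7L/\epsilon$ in absolute value, the noise in $\mu_j$ is at most $k_j/2$ in absolute value, and each subroutine call whose degree hypothesis holds succeeds. We work on this event.

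We claim that $d_{A_j}(V)\le nk_j$ for all $j$. For $j=J$, this follows from $k_J\ge n^2/\epsilon$. If it holds for $j$, then no clamping occurs, $d_{A_j}\le\mu_j$, and $\mu_j(V)\le3nk_j$. Both subroutines thus succeed, and $d_{A_{j-1}}(V)\le\mu_j(V)/6\le nk_{j-1}$. This proves the claim. In particular $\nu(V)\le7n$, so $1\le\nu\le7\kappa$.

Fix disjoint nonempty $S,T$, and write $\lambda=\lambda_A^\ell(S,T)$, with $\ell$ from Lemma 3.2. We have
$$A=(A-A_J)+\sum_{j\ge1}I_j+A_0.$$

*The layers.* Put $\sigma_j=\sum_{P\in\mathcal P_j}\min\{\mu_j(S\cap P),\mu_j(T\cap P)\}$. The expanders $I_j[P]$ are edge-disjoint subgraphs of $A$. The flows given by Lemma 3.2 can therefore be added, and
$$\sum_{j\ge1}\sigma_j\le4\lambda/\phi.\tag{8}$$
Neither $I_j$ nor $H_j$ has edges between parts. By Proposition 4.1, (1) and Cauchy–Schwarz,
$$|(I_j-H_j)(S,T)|\le C\sqrt{\frac L{\epsilon k_j}}\sum_{P\in\mathcal P_j}\sqrt{\mu_j(S\cap P)\,\mu_j(T\cap P)}\le C\sqrt{\frac L\epsilon\cdot\sigma_j\cdot\frac{\mu_j(S\cup T)}{k_j}}.$$
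Sum over $j$, and use Cauchy–Schwarz and (8). The total is at most
$$C\sqrt{\frac L\epsilon\cdot\frac\lambda\phi\cdot J\,\nu(S\cup T)}\le CL^{7/4}\sqrt{\lambda\,\nu(S\cup T)/\epsilon}.$$

*The discarded graph.* We have $A_0(S,T)\le\lambda$ and $A_0(S,T)\le\mu_0(S)\le k_0\nu(S)$. Taking the geometric mean gives $A_0(S,T)\le CL^2\sqrt{\lambda\,\nu(S)/\epsilon}$.

*Heavy edges.* The matrices $H^*$ and $A-A_J$ both vanish on pairs of weight at most $n/\epsilon$. On other pairs they differ by at most $14L/\epsilon$. The number of these heavy pairs between $S$ and $T$ is at most $\min\{\epsilon\lambda/n,\ n|S|\}\le\sqrt{\epsilon\lambda|S|}$. They contribute at most $14L\sqrt{\lambda\,\nu(S)/\epsilon}$.

*Rounding.* This contributes at most $1/\epsilon$. It contributes nothing unless some part of some $\mathcal P_j$ meets both $S$ and $T$. In that case (8) gives $\lambda\ge\phi k_0/4\ge1/\epsilon$, so $1/\epsilon\le\sqrt{\lambda/\epsilon}$.

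Adding the four terms and using $\nu\le7\kappa$ completes the proof. □

### 4.5 Privacy analysis

**Lemma 4.8.** *The releases of $H^*$ and of $(H',\nu)$ are each $O(\epsilon)$-Lipschitz.*

*Proof.* The maps $A\mapsto A-A_J$ and $A\mapsto A_J$ are $\ell_1$-contractions. This settles $H^*$, and lets us regard $A_J$ as the input of step 2.

Given the earlier partitions, $A_j$ and $I_j$ are restrictions of $A_J$ to public sets of pairs. The releases of $\mu_j$ and $\mathcal P_j$ cost $O(\epsilon_j)$, and $\sum_j\epsilon_j\le2\epsilon$. The release of $H_j$ costs $O(\epsilon)$. However, each pair is read by at most one such release, at the first level where its ends share a part. The composition rule of Section 3.2 now applies. □

### 4.6 Implementation remarks

The only step that we cannot perform exactly is drawing $y$ in Section 4.1.

**Lemma 4.9.** *One can sample within total variation distance $\beta$ of $\mathcal D_M$ in time $\mathrm{poly}(n,\|M\|_{\rm op},\log\frac1\beta)$.*

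*Proof.* Let $b=\|M\|_F+3$. The function $e^{-\sum_iy_i}F$ is log-concave and is at most $e^{-\sum_iy_i}\mathbf 1[y>0]$. On the cube $[b-1,b]^n$ we have $K\succeq2I$, so there it is at least $e^{-nb}16^{-n}$. Hence the uniform density on this cube is at most $e^{O(nb)}$ times the target density, and $\mathbb E\|y\|^2\le\mathrm{poly}(n,b)$.

Taking $Q=\Gamma_u$ in (2) and using (3) gives $\mathbb E\Gamma_u^2\le4$. The Fisher information of $y$ thus has trace $\sum_u\mathbb E(\Gamma_u-1)^2\le3n$. By the Cramér–Rao inequality, $\mathrm{Cov}(y)\succeq I/(3n)$. Apply Theorem 3.3. □

To keep pure privacy despite the sampling error, we mix with a uniform output. This is a standard device; see [3].

*Proof of Theorem 1.1.* In every execution, $\nu\in\{1,\dots,6n\}^V$, and the entries of $H'$ are multiples of $1/(\epsilon n^2)$ in $[0,24nk_J]$. So $(H',\nu)$ lies in a fixed product set $\mathcal R$ of size $2^{\mathrm{poly}(n)}$. Let $\beta=\epsilon n^{-4}/(2|\mathcal R|)$.

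Choose $b=\mathrm{poly}(n,\log\frac1\beta)$ large enough. On any input, except with probability $\beta/2$, no call of Algorithm 2 makes more than $b$ attempts, and no noise variable in its first step exceeds $b$ times its scale. If either limit is exceeded, we stop and return a fixed element of $\mathcal R$.

Within these limits there are polynomially many calls to the sampler. Each has a matrix whose entries are at most $n+b+12nR$ in absolute value, with $R\le\mathrm{poly}(n)$. By Lemma 4.9 and a coupling of the calls, we can generate $(H',\nu)$ within total variation distance $\beta$ of its ideal law, in time $\mathrm{poly}(n,\log\frac1\epsilon)$.

With probability $n^{-4}$, replace the result by a uniform element of $\mathcal R$. The same replacement applied to the ideal law gives an $O(\epsilon)$-Lipschitz mechanism in which every outcome has probability at least $n^{-4}/|\mathcal R|$. The implemented probabilities are within a factor $1\pm\epsilon/2$ of these. Together with $H^*$, the implementation is therefore $(O(\epsilon),0)$-private.

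By Lemma 4.7, the error bound fails with probability at most $2n^{-4}+\beta\le n^{-3}$. Dividing $\epsilon$ by a constant finishes the proof. □

## 5 Lower bound

We use a reconstruction argument in the style of [10, 17]. We apply it to many disjoint blocks, so that $\kappa$ cannot be large on all of them.

*Proof of Theorem 1.3.* Take $\lfloor n/(2s)\rfloor\ge n/(4s)$ disjoint blocks. Each has $s$ left vertices and $2r$ right vertices, the latter arranged in $r$ couples. Each left vertex independently chooses a uniformly random member of each couple in its block. It is joined to that member by an edge of weight $b=\lfloor1/\epsilon\rfloor/2\ge1/(4\epsilon)$. A block has total weight $brs\le\Lambda$, which bounds the flow between any two of its subsets.

Guess each choice from $H$ by taking the heavier of the two candidate edges. Changing one choice moves the input by $\lfloor1/\epsilon\rfloor$ in $\ell_1$. Applying the privacy inequality that many times, the probability $p$ of a wrong guess satisfies $1-p\le ep+e\delta/\epsilon$. So $p\ge1/5$.

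With probability at least $1/9$, therefore, at least a tenth of all guesses are wrong. In that case, at least a $1/19$ fraction of the blocks each contain at least $rs/20$ wrong guesses. One of these blocks has $\kappa$-weight at most $76s$.

Let $Y$ be the left-by-right submatrix of $G-H$ in this block, and let $f_u\le r$ count the wrong guesses at the left vertex $u$. A wrong guess forces the two corresponding entries of $Y$ to differ by at least $b$. So row $u$ has Euclidean norm at least $b\sqrt{f_u/2}\ge bf_u/\sqrt{2r}$. By Khintchine's inequality, some sign vector $x$ has
$$\|Yx\|_1\ge\frac b{2\sqrt r}\sum_uf_u\ge\frac{bs\sqrt r}{40}.$$
Split the rows by the sign of $Yx$ and the columns by the sign of $x$. One of the four resulting pairs $(S,T)$ has
$$|Y(S,T)|\ge\frac{bs\sqrt r}{160}\ge\frac1{640}\sqrt{\Lambda s/\epsilon}.$$
Averaging over the random input yields a fixed graph $G$. □

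## 6 Open problems

Can the path length $\ell$ in Theorem 1.1 be made constant? At $\ell=1$, every $w_G(S,T)$ would be preserved up to a small relative error and a nearly linear additive error. We do not know whether this is possible in polynomial time.

We also do not know whether $\kappa(S\cup T)$ can be replaced by $|S|+|T|$ for all sets, or how much of the factor $\log^2n$ an efficient mechanism must pay.
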